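# Termination of Greedy Sensor Placement Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the greedy algorithms for surveillance and exploration, which place each sensor where it sees the largest area not seen before. Submodularity bounds the area that remains after a given number of steps. We ask when nothing remains. We show that both algorithms can simulate an arbitrary Turing machine inside a simple polygon with integer coordinates, reaching complete coverage exactly when the machine halts. Termination is therefore undecidable, even for polygons with a bounded number of vertices. When the algorithms do stop, the number of sensors has no computable bound, although the optimum is bounded by a constant. The results hold for every way of breaking ties.

## 1 Introduction

We consider the task of seeing an entire environment from few vantage points. Let the free space be a closed simple polygon $P$. The visibility set $\mathcal V_x$ consists of the points joined to $x$ by a segment in $P$. Vantage points $x_0,\dots,x_k$ see the set
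$$\Omega_k=\mathcal V_{x_0}\cup\dots\cup\mathcal V_{x_k}.$$
The *surveillance* problem asks for a shortest sequence with $\Omega_k=P$. The *exploration* problem also requires $x_{i+1}\in\Omega_i$ for all $i$.

Ly and Tsai [12] approach both problems with a greedy rule, and train a neural network to imitate it. Their theorems bound the fraction of $P$ seen after a given number of steps. Both problems, however, ask for complete coverage. How many steps does the greedy rule need to achieve it?

We prove that there is no computable answer. In our polygons, the unseen set consists of tiny triangles hidden behind slits. Each greedy step looks through two slits and shrinks the two largest triangles, by factors that depend on which two they are. This provides logic gates. Shrinking a triangle also leaves a small chip, to which the algorithm returns after an ever longer delay. This provides unbounded memory.

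### 1.1 Related works

A simple $n$-gon can be guarded by $\lfloor n/3\rfloor$ points [5]. Deciding whether $k$ guards suffice is $\exists\mathbb R$-complete [1], and in particular decidable. An unknown polygon with $r$ reflex vertices can be explored with $r+1$ views [9].

Cheong, Efrat and Har-Peled [4] show how to find a point that sees approximately the largest area. Greedy heuristics on finite candidate sets work well in experiments [2]. For unrestricted positions, greedy surveillance sees a $1-\delta$ fraction of $P$ within $\lceil\mathrm{OPT}\ln(1/\delta)\rceil$ steps; see [12] and [8, Section 4.1]. We know of no earlier result on whether it reaches complete coverage.

Some iterative solvers for the art gallery problem can run forever [6, 10]. They search for an optimal solution, whereas the greedy rule only has to reach a feasible one. Our slit, a line touched by reflex vertices from opposite sides, comes from Bonnet and Miltzow [3, Section 2], who used it to refute a subdivision algorithm. Computation has previously been embedded in ray tracing [14] and in the simplex method [7].

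## 2 Greedy algorithm

The *gain* of a point is the area $g(x;\Omega_k)=|\mathcal V_x\setminus\Omega_k|$. The greedy surveillance and exploration algorithms of [12] choose, respectively,
$$x_{k+1}\in\arg\max_{x\in P}g(x;\Omega_k),\qquad x_{k+1}\in\arg\max_{x\in\Omega_k}g(x;\Omega_k).$$
The maxima exist because $g$ is upper semicontinuous. A *run* is any sequence obeying one of these rules. It stops when $\Omega_k=P$. Since $\Omega_k$ is closed, this happens exactly when the unseen area is zero, so we ignore null sets.

**Theorem 2.1.** *For every Turing machine there are a constant $n_0$ and an algorithm that maps each integer $i\ge n_0$ to a simple polygon $P$, with integer coordinates and at most $n_0$ vertices, and a point $x_0\in\partial P$. Every run of either greedy algorithm from $x_0$ has the following properties.*

1. *If the machine does not halt on the unary input $i$, the run is infinite.*
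2. *If the machine halts after $T$ steps, the run is finite and has at least $T$ steps.*

*Moreover, $x_0$ is the unique maximizer of $|\mathcal V_x|$, so the first point may also be chosen greedily.*

The point $x_0$, followed by the vertices in boundary order, solves both problems. Both optima are thus at most $n_0+1$.

**Corollary 2.2.** *There is a constant $n_0$ such that the following hold for both algorithms, on simple integer polygons with at most $n_0$ vertices. Termination is undecidable. No computable function of the input bounds the length of the terminating runs, or their approximation ratio.*

*Proof.* Apply Theorem 2.1 to a machine whose halting problem on unary inputs is undecidable. A computable bound on terminating runs would give a computable bound on $T$. ∎

This section analyzes single greedy steps. Section 3 assembles them into a machine.

### 2.1 The environment

We use coordinates $(\xi,\zeta)$ and call $\xi=0$ the *axis*.

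**Definition 2.1** (Plan). A *plan* is a finite set of non-vertical lines, no three concurrent, divided into pairs of *mates*. Two lines cross on the axis exactly when they are mates.

Given a plan, we choose, in this order, a large $L$, a large $H$, a small $\mu>0$, integers $M$ and $J$, and a large integer $\Lambda$. Put $K=\Lambda^M$. Unless stated otherwise, $o$, $O$ and $\asymp$ refer to $\Lambda\to\infty$. Their constants may depend on the earlier choices, but never on the step number.

**The room.** Let the lines satisfy $|\zeta|<Y-2$ for $0\le\xi\le4$, and put $x_0=(\mu,Y-1)$. The *room* is the rectangle $[\mu,4]\times[-Y,Y]$ together with two *spikes*. These are the triangles with apex $x_0$ and bases $[1,2]\times\{Y+1\}$ and $[3,4]\times\{Y+1\}$.

**The pockets.** Each pair of mates gets a pocket on the left wall. Take affine coordinates $(\xi',\zeta')$ with $\xi'=\xi/\mu$ in which the mates are $\zeta'=\pm\xi'$. Put $z=(-2,0)$ and $c=(1,0)$.

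On mate $i\in\{1,2\}$, mark $r_i'$ at $\xi'=1$, a point $r_i$ at or very near $\xi'=-1$, and a point $p_i$ slightly to the left of $r_i$. Let $q_i$ be the midpoint of $p_iz$. The *bare pocket* is the union of:

- the *corridor*, the polygon $r_1'r_2p_2q_2q_1p_1r_1r_2'$, whose *mouth* $r_1'r_2'$ opens into the room;
- the *hall*, the part of the cone from $c$ through $q_1q_2$ that lies between $q_1q_2$ and $\xi'=-L$;
- two spikes, the triangles with apex $z$ and bases $[-3,-1]\times\{\pm H\}$.

The point $z$ sees the whole bare pocket. For small $\mu$ the pockets are disjoint. Their mouths are collinear, so no pocket sees into another.

**The niches.** Fix one line and drop its index. Let $\rho$ and $\rho'$ be the horizontal distances from $p$ to $r$ and to $r'$. We always place $p$ so that $\rho'/\rho\asymp K$ or $\rho'/\rho\asymp K^2$.

Take area-preserving affine coordinates $(u,v)$ with
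$$p=(0,0),\qquad r=(-\rho,0),\qquad r'=(-\rho',0),$$
and with $z$ on the positive $v$-axis. We attach to the wall $pq$ the triangular *niche*
$$0\le u\le\omega v,\qquad v\le\theta_0(1+u/\rho').$$
Its parameters will satisfy
$$\eta_0:=\omega\theta_0/\rho=o(1),\qquad \theta_0\le K^{-6}\eta_0. \tag{1}$$
A *pocket* is a bare pocket with its niches. The room and the pockets form the simple polygon $P$.

**Lemma 2.3.** *The crossing of two mates sees both of their niches. A point of the room that sees part of a niche is within $o(1)$ of its line. A point $(u,v)=(-U,-t)$ of the room with $U>\rho'$ and $t>0$ sees exactly the part*
$$h(1+u/\rho)\le v\le y(1+u/\rho'),\qquad h=\frac{t\rho}{U-\rho},\quad y=\frac{t\rho'}{U-\rho'}. \tag{2}$$

*Proof.* A sight line from the room to the niche must pass $r'$ on the side $v\le0$ and $r$ on the side $v\ge0$. This is (2). It follows that the sight line meets the segment $rr'$ with slope $O(\theta_0/\rho)=o(1)$.

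Conversely, a segment from a point of $rr'$ to the niche stays between $v=0$ and the line $v=\theta_0(1+u/\rho')$. It therefore enters the niche through its opening, and nothing blocks it. The crossing of the mates lies on $rr'$. ∎

We call $[h,y]$ the *window*, and the two lines in (2) the *inner* and *outer* lines. In the room, the *viewing side* $t>0$ of a line is the side containing its mate. The *ratio* is $R=y/h$. It extends smoothly to the line itself, where
$$R=\frac{\rho'}{\rho}\cdot\frac{\xi-\xi(r)}{\xi-\mu}. \tag{3}$$
This decreases strictly with $\xi$. For small $\mu$, it is within one percent of $\rho'/\rho$ at every crossing in the room.

### 2.2 The first steps, for known and unknown environments

**Lemma 2.4.** *The point $x_0$ is the unique maximizer of $|\mathcal V_x|$. Every run of either algorithm reaches a state in which the unseen set is the union of the niches.*

*Proof.* We first show that two spikes pin the maximizer to their common apex $a$. Their cones meet only at $a$. Any point $x$ therefore lies on the outer side of the line of some spike edge, at distance at least a constant times $|x-a|$. A sight line from $x$ enters the protruding spike on the inner side of that line and keeps moving away from it. So $x$ misses a strip in the outer half of the spike, of area at least a constant times $|x-a|$.

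Now attach regions of diameter $d$ along walls that are collinear with $a$ and at a fixed distance from it. Sight lines from $x$ meet these walls at an angle $O(|x-a|)$. Hence $x$ sees area $O(d^2|x-a|)$ of these regions. For small $d$, this is less than the loss in the spikes.

With $a=x_0$ and the pockets as attached regions, this proves the first claim. With $a=z$ and the niches as attached regions, it shows that $z$ is the unique best point of its pocket while the outer halves of its spikes are unseen. Choosing $z$ reveals the bare pocket and no area of the niches. We then call the pocket *prepared*.

For the rest of this proof, we measure in pocket coordinates, and constants depend only on the plan. The area scales of different pockets differ by such constants. A point with $\xi'\ge0$ sees area $O(L^2)$ of a pocket and nothing of the outer halves of its spikes. These halves have total area at least $H$. Since $H$ is large, the surveillance algorithm prepares one pocket at each step.

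For exploration, suppose that each unprepared pocket has been seen only within $1/L$ of its mouth. For a point $x$ with $\xi'\ge0$, let $I(x)$ be the set of slopes in $[-\frac15,\frac15]$ of lines through $x$ that meet $\{-\frac32\}\times[-\frac12,\frac12]$. Integrating over vertical sections of the hall shows that $x$ sees area at most
$$\tfrac12L^2|I(x)|+O(L)$$
of the pocket. The admissible point $c$ sees the whole hall, of area $L^2/5+O(L)$.

For small $\mu$, a point has $|I(x)|>1/L$ for at most one pocket. A maximizer therefore has $|I(x)|\ge\frac25-O(1/L)$ for some unprepared pocket. Now $I(x)$ lies in an interval of length $1/(\xi'+\frac32)$ centered at $\zeta'/(\xi'+\frac32)$, and admissibility gives $\xi'\ge1-1/L$. Hence $x$ is within $O(1/L)$ of $c$.

Such a point sees $z$. The vertices $r_i$ hide the niches from it, and it sees other pockets only within $O(\mu)$ of their mouths. At the next step, admissible points outside this pocket have gain $O(L^2)$, so $z$ is chosen. This restores the supposition, with one more pocket prepared. ∎

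### 2.3 A rule for all later steps

**Definition 2.2** (Pieces). A *core* of height $\theta$ is a triangle
$$0\le u\le\omega v,\qquad v\le\theta(1+u/\rho).$$
The niche itself counts as a core of height $\theta_0$. A *chip* is the part of a core above an outer line with $y>\theta$. A *speck* is a corner cut from a chip. Chips and specks inherit the height of their core. All three are called *pieces*.

For a piece of height $\theta$, put $\eta=\omega\theta/\rho$. Its points have $u/\rho=O(\eta)$. A core has area $(1+O(\eta))\,\omega\theta^2/2$, and the points of a chip or speck have $v=(1+O(\eta))\theta$. By (1), $\theta\le K^{-6}\eta$.

**Definition 2.3** (Regular state). Suppose that the unseen set is a union of pieces. Suppose that each piece has an integer *level* $j$ and area $\asymp\Lambda^{-j}$, with at most three pieces of each level on a line. The pieces of smallest level are *leading*. The state is *regular* if:

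1. there are at least two leading pieces, and at most two in any pocket;
2. two leading pieces on the same line differ in height by a factor of at least $K^3$;
3. the second largest piece exceeds the third, if any, by a fixed factor greater than 1.

**Lemma 2.5.** *Let $Z_1,Z_2$ be the two largest pieces of a regular state. The following hold for both algorithms.*

1. *If they lie in one pocket, the next step* clears *it: the step sees everything left in that pocket and nothing else new.*
2. *If their lines cross at $x^*$ with $1\le\xi(x^*)<4$, the next point is within $o(1)$ of $x^*$. It maximizes the gain over $P$ and sees at least half of each $Z_i$.*

*Proof.* By Lemma 2.3, a point either sees pieces of one pocket only, or lies near the crossing of two lines that are not mates and sees pieces of these two lines only. In the latter case its ratios are $O(K^2)$, so it meets at most one leading piece on each line. Thus every point meets at most two leading pieces. The non-leading pieces have total area $O(|Z_1|/\Lambda)$.

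In case 1, the crossing of the mates sees every piece of the pocket. In case 2, the point near $x^*$ with $y_i=2\theta_i$ sees all but an $O(K^{-2})$ fraction of each $Z_i$. By condition 3, every maximizer therefore sees all but $o(1)$ of both $Z_1$ and $Z_2$.

In case 1, a maximizer consequently sees only this pocket, and so must see all its pieces. In case 2, it lies near $x^*$. In both cases some maximizer lies in $\Omega_k$, so the exploration constraint does not lower the maximum. ∎

In case 2 we say that the pieces are *served* at $x^*$. Write $a_i,\theta_i,\eta_i$ for the area and parameters of $Z_i$, and $R_i$ for the ratio of its line.

**Lemma 2.6.** *Suppose that chips and specks are only served strictly to the right of every crossing at which the core of their line is served. Then serving $Z_1,Z_2$ affects no other piece, and:*

*(a) If neither is a core, both disappear.*

*(b) If $Z_1$ is a core and $Z_2$ is a core or a chip, then $Z_1$ is replaced by a core of height*
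$$\big(1+O(\eta_1+\eta_2)\big)\,\theta_1/R_1(x^*).$$
*Unless $Z_1$ was the niche, it also leaves a chip of area $(1+o(1))\,a_1\eta_1R_1(x^*)^{-4}$.*

*(c) If $Z_1$ is a core and $Z_2$ is a chip, then $Z_2$ is replaced by a speck of area*
$$\asymp a_1^2\,\theta_2\,R_2^{1+2\chi}R_1^{-4}.$$
*Here $\chi=1$ if moving left from $x^*$ along line 1 enters the viewing side of line 2, and $\chi=0$ otherwise.*

*Proof.* By induction, consecutive heights on a line differ by $1+o(1)$ times the ratio at which its core was served. A window that shows half of a core of height $\theta$ has $h\le0.8\,\theta$, so it ends below the previous height. A window that meets a chip or speck is too narrow to reach an adjacent height, by the hypothesis and (3). So no other piece is seen from the maximizer or from points near it.

Use $y_1,y_2$ as coordinates near $x^*$. The derivatives $\partial_i\log R_j$ are bounded. Let $S_i(h)$ be the area of $Z_i$ below the inner line, and $T_i(y)$ its area above the outer line. The chosen point locally minimizes
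$$\sum_{i=1}^2 \big(S_i(y_i/R_i)+T_i(y_i)\big).$$
Put $\alpha_i=h_iS_i'(h_i)$ and $\beta_i=-y_iT_i'(y_i)$. The first-order conditions are
$$\alpha_i-\beta_i=y_i\big(\alpha_1\,\partial_i\log R_1+\alpha_2\,\partial_i\log R_2\big). \tag{4}$$
Since half of each piece is seen, differentiability can fail only when an outer line runs along the top side of a niche. There (4) holds with $\beta_i$ between its one-sided values. Up to factors $1+O(\eta_i)$, the numbers $S_i'$ and $-T_i'$ are the $u$-lengths of the chords that the inner and outer lines cut from $Z_i$.

Part (a) holds because some point sees both pieces entirely.

For (b), we have $\alpha_1=(1+O(\eta_1))\omega h_1^2$ and $\theta_1/2\le y_1\le R_1\theta_1$. In particular, $a_1=O(K^4\alpha_1)$. If $Z_2$ is a core, then $\alpha_2=O(a_1)$. If it is a chip, the two lines cannot both cut it, so $\alpha_2\beta_2=0$, and (4) gives $\alpha_2=O(y_2\alpha_1)$. In both cases,
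$$\beta_1=\big(1+O(K^4y_1)\big)\alpha_1=(1+O(\eta_1))\alpha_1 .$$
The outer chord therefore has length $\ell=(1+O(\eta_1))\,\omega y_1/R_1^2$.

If $y_1<\theta_1$, this chord would have length at least $\omega y_1$. Also $\beta_1>0$, so the outer line meets the core. Hence
$$\theta_1\le y_1\le(1+O(\eta_1))\theta_1.$$
The new height is $h_1=y_1/R_1$, and $R_1=(1+O(y_1+y_2))R_1(x^*)$. This gives the stated height.

For the niche we get $y_1=\theta_1$, and there is no chip. Otherwise the chip is a triangle with one side on the wall $u=\omega v$. Its other two sides have $u$-length $(1+o(1))\ell$, and their slopes differ by $(1+o(1))\theta_1/\rho$. Its area is $(1+o(1))\theta_1\ell^2/(2\rho)$, as claimed.

For (c), equation (4) gives
$$\alpha_2-\beta_2=(1+o(1))\,y_2\alpha_1\,\partial_2\log R_1 .$$
By (3), the last derivative has absolute value $\asymp1$ and is positive exactly when $\chi=1$. So the inner line cuts the chip if $\chi=1$, and the outer line cuts it if $\chi=0$. The chord has length $\ell'\asymp R_2^\chi\alpha_1\asymp R_2^\chi a_1R_1^{-2}$. It cuts off a corner on the wall $u=\omega v$, between a line through $r$ and a line through $r'$. As before, this corner has area $\asymp\theta_2\ell'^2/\rho_2$, and $1/\rho_2\asymp R_2$. ∎

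The errors in (b) do not build up. Each height enters them at most twice, once for a core and once for its chip, and the heights decrease geometrically. Hence
$$\text{the product of any set of these error factors is }1+o(1). \tag{5}$$

#### Non-termination example

Take two lines crossing at $\xi=1$. Add their *twins*, the images under a shear
$$(\xi,\zeta)\mapsto(\xi,\zeta+\nu(\xi-3)) \tag{6}$$
with generic $\nu$. Each line meets its twin at $\xi=3$. Give the four lines generic mates without niches. Let $M=4$, and make all four ratios equal to $K$ at $\xi=1$.

Give the original niches area $\Lambda^{-J}$, with $\eta_0=\Lambda^{-2}$ and $\Lambda^{-3}$. Give their twins area $\Lambda^{-J-1}$, with $\eta_0=\Lambda^{-1}$ and $\Lambda^{-2}$. Condition (1) holds for large $J$.

Each level that becomes leading then holds exactly two pieces. According to its residue modulo 4, these are the original cores, the twin cores, or a chip and its twin. Cores are served at $\xi=1$ and chips at $\xi=3$. No pocket is ever cleared, so both algorithms run forever on this simple 92-gon.

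Each step shrinks a core by at most a fixed factor. Reducing the unseen fraction to $\delta$ thus takes $\Theta(\log(1/\delta))$ steps. The dependence on $\delta$ in the submodular bound is attained by a single polygon.

## 3 Computing with the gain function

### 3.1 A network with a delay line

A *network* has finitely many nodes, with values $\pm1$ at ticks $0,1,2,\dots$. A wire carries the value of its source at the previous tick, possibly negated. The wire values at tick 0 are prescribed. A *gate* has at most two incoming and two outgoing wires, and computes the conjunction of its inputs.

There are three special nodes. The *writer* and the *alarm* each copy one incoming wire and have no outgoing wire. The *reader* has one outgoing wire and depends on a parameter $N\ge2$. For $n\ge1$, at ticks $N+3n$ and $N+3n+1$, it takes the value that the writer had at tick $2n$. At all other ticks it is $-1$.

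**Lemma 3.1.** *For every Turing machine there is a network with the following property. From each large $i$ one can compute $N$ so that the alarm takes the value $+1$ if and only if the machine halts on $i$. If it halts after $T$ steps, the first such tick $\tau$ satisfies $\tau\ge\max(T,N)$ and $\tau\equiv N+2\pmod 3$.*

*Proof.* We first build a finite transducer that circulates the tape through a queue, a classical method (compare [13]). It encodes symbols as words of a fixed length $b$ beginning with $+1$. It sends one bit to the writer at each even tick, and sends $-1$ when idle.

The transducer starts by sending an initial configuration, and keeps appending input symbols. When the reader first shows $+1$, it closes this configuration with a separator. The input length is a nondecreasing unbounded function of $N$ with jumps of at most one, so it takes every large value.

From then on the transducer samples the reader at every third tick, and so receives its own symbols in order. By local rewriting, it turns each configuration into the next, lengthened by one blank. Symbols arrive at most once per $3b$ ticks and can be sent once per $2b$ ticks. Configurations grow by a factor of at most $4/3<3/2$, so a finite buffer suffices. On reading a halting state, it raises the alarm two ticks after a sampling tick.

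A network simulates any finite transducer at full speed with a fixed output delay, by the look-ahead method (see [11]). Indeed, evaluating a map on states, given as a table, takes a circuit of some depth $T_0$ that depends only on the number of states. We obtain the state at time $t$ by applying the composite of the last $T_0$ transitions to the state at time $t-T_0$. The table of this composite is computed by a pipeline without feedback. We initialize as if all transitions before tick 0 were the identity, and pad the output delay to a positive multiple of 6. The delay only inserts idle bits at the start and postpones the alarm. ∎

### 3.2 Cell architecture

Fix the network and $N$. We turn them into a plan made of *cells*. Each cell has a *site* in the plane and four *ports* $A,B,C,D$, each occupied by a line. Ports $B,C$ are inputs, and $A,D$ are outputs. A *stub* is a cell with only two lines.

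- Each node becomes a cell. We treat the writer as a gate, and add one spare gate without wires.
- Each wire becomes a chain: node, *buffer*, *relay*, *buffer*, node. A buffer is entered at $B$ and left at $A$. A relay is entered at $B$ and left at $D$. The reader is left at $A$, and the alarm is entered at $B$.
- Two *memory lines* $m_1,m_2$ join the $D$ ports of the writer and the spare gate to ports $C$ and $D$ of the reader, respectively.
- Each port of a node or relay that is still vacant, except $C$ and $D$ of the alarm, is joined to its own stub.

Nodes and relays are *even* cells. Buffers and stubs are *odd* cells. A line joining an even cell to an odd cell is a *main line*. All other lines, including $m_1$ and $m_2$, are *helpers*. Let $e_1,e_2$ be the main lines at ports $B,A$ of the alarm. The *head* of an odd cell is its line $A$ if it is a buffer, and its main line if it is a stub.

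Choose generic sites in $1<\xi<2$. The buffer of $e_1$ is leftmost, the stub of $e_2$ is rightmost, and the reader is second from the right. Draw each line through the two sites it joins.

The remaining helpers are defined as mates, so each needs only one more point.

1. Line $C$ of a buffer is the mate of its line $B$ and passes through the site. These two lines are separated below.
2. Each odd cell has a *link* through its site. This is line $D$ of a buffer, or the second line of a stub. Order the odd cells from left to right. The last link is the mate of $m_2$, and the previous link is the mate of $m_1$. Every other link is the mate of the head of the next odd cell.
3. Lines $C,D$ of the alarm are the mates of $e_2,e_1$, respectively. They cross at a generic point of the strip, away from the alarm's site.

Every line now has exactly one mate. Placing the last stub above or below $m_2$ selects the viewing side of $m_2$. We place it so that
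$$\chi\text{ in Lemma 2.6(c) is the same for the reader's pairs }(A,m_1)\text{ and }(B,m_2). \tag{7}$$

In each cell, the piece on $A$ will be the largest and the piece on $D$ the smallest. The *outcome* is $\sigma=+1$ if $B$ is larger than $C$, and the pairs served are then $AB$ and $CD$. Otherwise $\sigma=-1$, and the pairs are $AC$ and $BD$. The reader's ports $C,D$ receive only chips. When these are absent, its outcome is $+1$.

Let $\xi^\pm$ be the abscissa at which a line is served when $\sigma=\pm1$. Its *weight* in the cell is
$$w=\tfrac12\big(1/\xi^+-1/\xi^-\big).$$
In stubs and in the alarm we set $w=0$. The *feedback* of a cell is $W=w_B-w_C$, except that $W=w_B$ for the reader.

For a small $\varepsilon>0$, we now shift some lines off their sites. Each is turned about its other defining point, and mates follow their partners on the axis.

- In a gate or relay, shift $A$ and $D$ by nonzero multiples of $\varepsilon^3$. Then $|w_A|$ and $|w_D|$ have order $\varepsilon^3$. To first order, $W$ is linear in the two shifts. The coefficient of a shift vanishes only if that line's slope is the mean of the slopes of $B$ and $C$. This cannot hold for both, so we can make $W$ positive of order $\varepsilon^3$.
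- In the reader, shift $A$ by $\pm\varepsilon^2$ so that $W>0$. Both $W$ and $|w_A|$ have order $\varepsilon^2$.
- In a buffer, shift $D$ by $\pm\varepsilon$ and $C$ by $\pm\varepsilon^4$. The first sign makes $W=2w_B+O(\varepsilon^4)$ positive of order $\varepsilon$. The second gives $w_A$, which has order $\varepsilon^4$, whichever sign we wish.

### 3.3 The ideal process

We first describe the dynamics without error terms. It proceeds in rounds $0,1,2,\dots$. The core of a main line takes part in every round. The core of a helper takes part in the rounds with the parity of its cell. For $m_i$, this cell is its gate.

Each piece has a real *rank*, and smaller ranks stand for larger areas. In each round the pieces are sorted by rank and paired: first with second, third with fourth, and so on. A pair in one pocket clears that pocket. Any other pair is served at its crossing. A served chip disappears. A served core has its rank increased by
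$$\Delta=k+1/\xi,$$
where $k$ is a constant of its line.

Only the chips of the memory lines are recorded. Suppose that the core of $m_i$ goes from rank $\lambda$ to $\lambda+\Delta$ in round $2j\ge2$. It then leaves a chip that takes part in round $3j+4N$, with rank
$$c_i+\tfrac32\lambda+2\Delta. \tag{8}$$
The constants $k$ and $c_i$ and the initial ranks are ours to choose.

Each cell has a *state* $s$, which increases by $\sigma-\bar\sigma$ in each of its rounds. Here $\bar\sigma=2/3$ for the reader, $\bar\sigma=1$ for the alarm and the stubs, and $\bar\sigma=0$ otherwise. A stub always has $\sigma=1$. The increment of a line in a cell can be written as
$$\Delta=\bar\Delta+w(\sigma-\bar\sigma).$$
A line is *balanced* if the numbers $\bar\Delta$ of its one or two cells sum to zero.

**Lemma 3.2.** *The constants can be chosen so that all lines are balanced and the following hold.*

1. *The ranks take finitely many values and are distinct within each round.*
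2. *As long as the alarm of the network is $-1$, no pocket is cleared and pieces are paired within their cells.*
3. *If the alarm is first $+1$ at tick $\tau$, as in Lemma 3.1, then all pockets are cleared in rounds $4\tau$ and $4\tau+1$.*

*The sequence of pairs is unchanged by sufficiently small changes of the increments and constants that keep every line balanced.*

*Proof.* **Order of the cells.** Choose each $k$ to balance its line. The rank of a core is then a constant, depending only on the parity of the round, plus the sum of $ws$ over its cells.

Consider a main line with even site at $\xi_1$ and odd site at $\xi_2$. Its increment in an even round is $\frac12(1/\xi_1-1/\xi_2)+O(\varepsilon)$. We can therefore give it the rank
$$-\frac1{2\xi}+b\delta+O(\varepsilon) \tag{9}$$
at both of its sites, with one free offset $b$. Here $\delta$ is small, and $\varepsilon$ is much smaller. Helpers and the chips (8) can be given such ranks directly. We use these offsets:

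| | $A$ | $B,C$ | $D$ |
|---|---|---|---|
| node | $-1$ | $0$ | $1$ |
| relay | $-3$ | $-2$ | $1$ |

Line $A$ of each buffer then has a smaller offset than its line $B$. Give line $C$ the offset of $B$. Give the last link offset $-2$, and all other links offset $2$.

By (9), each round visits its cells from left to right. Within a cell, $A$ comes first and $D$ last. In a stub the main line comes first, except in the last stub. Chips that arrive in an odd round are adjacent, just before the last stub, and are served together.

**Outcomes.** The outcome of a cell is
$$\sigma=\operatorname{sign}(\lambda_C-\lambda_B)=\operatorname{sign}(\gamma+E-Ws).$$
Here $E$ is the contribution of the other cells on lines $B$ and $C$. The constant $\gamma$ can be set freely by an $O(\varepsilon)$ change in the rank of $C$. These changes do not interfere, since no piece is compared in two different cells.

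Take $\gamma=0$ for buffers, relays and gates with one input, and $\gamma=\varepsilon^4$ for gates with none. For a gate with input weights $w,w'$, take $\gamma=-\max(|w|,|w'|)$. Then $\gamma+E>0$ exactly when both inputs contribute positively.

For buffers, $\gamma+E=O(\varepsilon^2)$. For gates and relays, $\gamma+E=O(\varepsilon^4)$. In all these cells, $|\gamma+E|<W$. Each therefore alternates between *evaluating*, from $s=0$ to $s=\operatorname{sign}(\gamma+E)$, and *resetting*, from $s=\pm1$ to $s=0$.

Start the gates and the first buffer of each wire at $0$. Start the relays and second buffers at $\pm1$, with the latter encoding the initial wire values. Tick $\tau$ then runs as follows.

| round | evaluate | reset |
|---|---|---|
| $4\tau$ | gates | relays |
| $4\tau+1$ | first buffers | second buffers |
| $4\tau+2$ | relays | gates |
| $4\tau+3$ | second buffers | first buffers |

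Each evaluation reads states set in the preceding round. Buffers and relays copy the sign of their input, up to a fixed negation. The free sign of $w_A$ in the second buffer makes each wire negating or not, as required.

**The reader.** By (8), the chip of $m_1$ has rank $\text{const}+\frac32ws'+2w\sigma'$. Here $s'$ and $\sigma'$ are the writer's state and outcome when the chip was made, and $w$ has order $\varepsilon^3$. If $w<0$, we negate the writer's incoming wire. Take $\gamma=0$ and the initial state $-(2N+6)/3$.

Chips reach the reader in rounds $4N+6,\,4N+12,\dots$. In its other rounds, its state rises by $1/3$. In round $4N+6$ the state is $-1$, which forces $\sigma=+1$. So the state rises steadily, and first equals $0$ just before round $4N+12$.

Suppose that the state is $0$ before round $4(N+3n)$. The arriving chip was made in round $8n$, when the writer evaluated tick $2n$. The outcome $\sigma$ is therefore the written bit. After this round and the next five even rounds, the states are
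$$\sigma-\tfrac23,\quad \sigma-\tfrac13,\quad \sigma,\quad -\tfrac23,\quad -\tfrac13,\quad 0.$$
In the fourth of these rounds a chip is present, and feedback forces the outcome $-\sigma$. The next buffer reads the first, third and fifth states, whose signs are $\sigma,\sigma,-1$. This is the behavior required in Section 3.1.

**The alarm.** Let $w$ be the weight of its input. Choose the sign of the wire so that $E=-|w|$ when it carries $+1$, and take $\gamma=|w|/2$. The outcome is $+1$ until round $4\tau$, when it is $-1$. The pairs $AC$ and $BD$ are mates, so the pockets of $e_1$ and $e_2$ are cleared. All other cells act as usual in this round.

Since $\tau\equiv N+2\pmod3$, round $4\tau+1$ contains chips of $m_1$ and $m_2$. Its first piece $e_1$ and its last piece $e_2$ are missing, so the whole pairing shifts by one. The pairs are now:

- $B$ and $C$ in each buffer;
- each link but the last two, with the head of the next cell;
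- the last link but one, with the chip of $m_1$;
- the chip of $m_2$, with the last link.

Each pair lies in one pocket, and every remaining pocket occurs. All are cleared.

Finally, the states take finitely many values. The argument thus uses only balance and finitely many strict inequalities, which gives the last claim. ∎

### 3.4 Exact parameters

Add a twin of the whole plan using a generic shear (6). The shear preserves abscissas and sides, so the twin has the same ideal process. Perturb the lines to be rational with no three concurrent, keeping mates together on the axis. Then choose rational $L$, $H$ and $\mu$.

Write $\rho'/\rho=K\kappa$ for a main line and $\rho'/\rho=K^2\kappa$ for a helper. Put
$$\hat R(\xi)=\kappa\,\frac{\xi-\xi(r)}{\xi-\mu},\qquad \Delta=\frac{\log\hat R}{2\mu}. \tag{10}$$
For $\xi(r)=-\mu$ and $\kappa=e^{2\mu k}$, we have $\Delta=k+1/\xi+O(\mu^2)$. For small $\mu$, Lemma 3.2 therefore applies to the increments (10), once each $\kappa$ is adjusted to restore balance.

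Three arbitrarily small changes make all data rational, with exact balance. Note that $(\xi-\mu)\hat R(\xi)$ is affine in $\xi$, so two values of $\hat R$ can be prescribed through $\kappa$ and $\xi(r)$.

1. For each main line, make $\hat R$ a sixth power of a rational at its one or two even crossings. The number $e^{2\mu\bar\Delta}$ of its even cell is a geometric mean of these values, with exponents $(\frac12,\frac12)$, $(\frac56,\frac16)$ or $1$. It is therefore rational.
2. Each main line is served with a helper of its own in its odd cell: $A$ with $C$, $B$ with $D$, or the line of a stub with its link. Turn this helper about its axis point until the main line is balanced. The required value of $\hat R$ is rational, so the crossing and the helper are rational. No increment of another main line changes.
3. For each helper, prescribe rational values of $\hat R$ with product $1$ at its one or two crossings.

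### 3.5 Proof of Theorem 2.1

Take the network and $N$ from Lemma 3.1, and the plan just built. Number the original lines other than $m_1,m_2$ by $l=1,\dots,n_1$. Put $M=n_1+7$, and take a large $J\equiv1\pmod M$.

To a piece of rank $\lambda$ in round $n$, assign the area
$$\Lambda^{-J}K^{-2n}e^{-4\mu\lambda}, \tag{11}$$
divided by $\Lambda$ in the twin. Give each niche the area assigned to its core in its first round.

Line $l$ gets $\eta_0=\Lambda^{-5-l}$, and its twin gets $\eta_0=\Lambda^{-4-l}$. The memory lines and their twins get $\eta_0\asymp K^{8-8N}$. Condition (1) holds for large $J$. Rational $\omega$ and $\theta_0$ realize these values up to factors $1+o(1)$.

By Lemma 2.4, every run reaches the state in which only the niches are unseen. We claim that from then on every state is regular until the run stops, and both copies follow the ideal process, with areas (11) up to a factor $1+o(1)$. We argue by induction on the steps.

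**Cores.** By Lemma 2.6(b), serving a core multiplies its area by $R^{-2}$, up to the errors in (5). By (10) and (11), this advances a main line by one round and a helper by two, and adds $\Delta$ to the rank. By (5), the total error stays $1+o(1)$.

**Chips of the memory lines.** Along one line, $\eta$ is proportional to $a^{1/2}$ up to a factor $1+o(1)$, where $a$ is the area of the core. So the area of a chip is proportional to $a^{3/2}R^{-4}$, which gives the rank (8). The constant factor in $\eta_0$ sets $c_i$. The chip made in round $2j$ has area
$$\asymp\Lambda^{-J}K^{-4j}\cdot K^{8-8N-2j}\cdot K^{-8}=\Lambda^{-J}K^{-2(3j+4N)}.$$
It therefore takes part in round $3j+4N$, as required.

**The other pieces.** By Lemma 2.6, the levels have these residues.

| pieces | level modulo $M$ |
|---|---|
| cores, and chips of $m_1,m_2$ | $1$; in the twin, $2$ |
| specks | $3$; in the twin, $6$ |
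| chips of line $l$ and of its twin | $6+l$ |

For specks, we used $\theta\asymp a/(\eta\rho)$ for the core from which the chip came. Thus $a_1^2\theta_2\asymp\Lambda^{-3J}$ times a power of $K$, with $J+1$ in place of $J$ in the twin.

A line and its twin make chips of equal level, and both chips exist before that level leads. They are then the only leading pieces. They are served near $\xi=3$ and disappear by Lemma 2.6(a).

Specks arise only when a reader has outcome $-1$, one on each of its memory lines. By (7) and Lemma 2.6(c), they have the same level, and specks made at different times have different levels. When their level leads, the two are served at the reader and disappear. The reader lies to the right of the gates of $m_1$ and $m_2$, so the hypothesis of Lemma 2.6 always holds.

**Regularity.** It remains to check the levels that represent rounds. Such a level holds an even number of pieces. A pocket contains at most two of them, because the cores of $m_i$ and of its mate take part in rounds of opposite parity. When a chip of $m_i$ leads, the core has been served at least $2N\ge4$ times since it had the chip's height. This gives condition 2. Condition 3 follows for large $\Lambda$ from Lemma 3.2(1). Lemma 2.5 then selects exactly the pairs of the ideal process.

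A pocket and its twin are cleared at consecutive levels. The two memory pockets of one copy are cleared at the same level. So no chip or speck ever leads without its partner. This completes the induction.

If the machine does not halt, no pocket is cleared and the run is infinite. If it halts after $T$ steps, all pockets are cleared by round $4\tau+1$, where $\tau\ge T$. The run then stops, having made at least one step in each round.

The number of lines, and hence of vertices, depends only on the network. Every threshold above comes from explicit estimates and finitely many strict inequalities, so the parameters can be computed from $N$. All vertices are rational, and scaling makes them integers. ∎

## 4 Conclusion

Maximizing the newly seen area gives no computable guarantee for complete coverage, even with exact gains in a known simple polygon. After the first steps, the surveillance and exploration rules attain the same gain in our examples. The obstruction therefore lies in the gain function itself, and no improvement in learning that function can remove it.

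The theorem concerns exact coverage with unrestricted vantage points. A fixed grid or a positive threshold on the gain, as used in the experiments of [12], forces the algorithms to stop. Our polygons are also finely tuned, since every line is exactly balanced. It remains open whether the greedy algorithms terminate on almost every polygon, and whether the multi-step greedy algorithms suggested in [12] can also simulate Turing machines.
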